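# Shortest Runs of Policy Iteration for ω-Regular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. For $(s,a)$-rectangular, linearly defined RMDPs with parity objectives, Asadi et al. (2026) give a policy-iteration algorithm with two kinds of steps. A quantitative step makes one-step improvements. When there are none, a qualitative step switches the whole almost-sure region of a value class. With $N$ states and two actions, the algorithm makes at most $2^N$ steps. We ask whether a better choice of states, actions, value classes and winning policies could avoid the exponential. To cover all such switching rules, we study the shortest run from a given initial policy, and prove three results. First, there are two-action safety instances of polynomial size on which only one step is available, $2^{\Omega(\sqrt N)}$ times in a row. Second, if quantitative steps keep their priority, there are such instances on which every run from a specified policy makes $2^{N/4}-1$ qualitative steps. Third, if a qualitative step may switch a closed winning part of the region, a run of length $N^{\log_2N+O(1)}$ always exists, for every parity objective and with the priority kept.

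## 1 Introduction

**Robust MDPs.** The transition probabilities of a Markov decision process are seldom known exactly. An RMDP replaces each distribution by a set, from which a hostile environment chooses after seeing the agent's action (Iyengar 2005; Nilim and El Ghaoui 2005). Logical requirements on such a system, including all ω-regular ones, can be expressed through parity objectives. Asadi et al. (2026) show how to compute the exact parity values when the sets are *linearly defined*, that is, given as projections of polyhedra.

**Policy Iteration.** For parity objectives, and already for safety, a policy with no one-step improvement need not be optimal. Their algorithm therefore has a second kind of step. It groups the states by value, solves an almost-sure problem inside each group, and adopts a winning policy on the winning region. They bound the number of iterations by the number of policies, $|\mathcal A|^{|\mathcal S|}$, and observe far fewer in experiments.

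**Switching Rules.** The scheme leaves room for many rules. A rule can select the states and actions of a quantitative step, and the value classes and winning policies of a qualitative step. For ordinary policy iteration, lower bounds have to restrict the rule, because some run always reaches the optimum within $|\mathcal S|$ steps. We show that qualitative steps destroy this property. Even a rule that knows an optimal policy in advance can need exponentially many steps.

**Contributions.** Let $N=|\mathcal S|$. Call a run *ordered* if it takes a qualitative step only when no quantitative step exists, as the algorithm of Asadi et al. does.

1. We construct a two-action safety instance with $n(n+1)/2+2$ states, and an initial policy, such that each of the first $2^n-1$ iterations has exactly one available step (Theorem 3).
2. We construct a two-action safety instance with $4n$ states, and an initial policy, such that every ordered run makes $2^n-1$ qualitative steps (Theorem 5). For two actions, a switching rule can thus improve the bound $2^N$ only in the constant of the exponent. Both constructions have polynomial size and carry over to turn-based stochastic games (Corollary 6).
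3. We show that the cause is the switching of whole regions. If a step may switch a closed winning subset, which we call a *patch*, then an ordered run of quasi-polynomial length always exists (Theorem 12).

The worst-case length of the shortest run is therefore as follows.

| | Whole regions | Patches |
|---|---|---|
| Ordered runs | $2^{\Theta(N)}$ for two actions | at most $N^{\log_2N+O(1)}$ |
| All runs | at least $2^{\Omega(\sqrt N)}$ | at most $N$ |

The lower bounds concern this family of algorithms and do not bound the complexity of the parity problem. The upper bounds show that short runs exist, but give no efficient rule for finding them.

**Related Work.** Qualitative steps originate in strategy improvement for stochastic games (Chatterjee and Henzinger 2006; Chatterjee, de Alfaro, and Henzinger 2013). The known exponential bounds for ordinary policy iteration, from Friedmann (2009) to Qiao and Yao (2026), treat particular rules or restricted families of rules. The closest result for all rules is due to van Dijk, Loho, and Maat (2024). It concerns symmetric strategy improvement, a different algorithm in which a strategy of the opponent limits the available switches. We know of no earlier superpolynomial bound for all rules in the present scheme. Appendix A gives further references and the origins of our techniques.

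## 2 Preliminaries and Model Description

**Notation.** Vectors are compared coordinatewise, and $\|v\|=\sum_sv_s$. The binary digits of an integer $t$ are $t_0,t_1,\dots$, least significant first.

**RMDPs.** An RMDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathcal P)$ with finite state and action sets. Each $\mathcal P(s,a)$ is a nonempty polytope of distributions on $\mathcal S$, given as the projection of a rational polyhedron. At $s$, the agent picks $a$, the environment picks $p\in\mathcal P(s,a)$, and the next state is drawn from $p$. Unless stated otherwise, a *policy* is a positional agent policy $\sigma:\mathcal S\to\mathcal A$.

**Objectives and Values.** States have colors. The agent wins if the largest color seen infinitely often is even. Our *safety* instances have one absorbing state of color 1, and all other states have color 0. We write $v^\sigma_s$ for the winning probability that $\sigma$ guarantees from $s$, and put
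$$\nu_\sigma(s,a)=\min_{p\in\mathcal P(s,a)}p\cdot v^\sigma .$$

**End-Components.** A nonempty set $U$ is an *end-component* (EC) of $\sigma$ if each $s\in U$ has a distribution in $\mathcal P(s,\sigma(s))$ supported in $U$, and the supports of all such distributions make $U$ strongly connected. An EC is even or odd according to its largest color. By convexity, the environment can make any EC a recurrent class. Hence $v^\sigma=0$ on odd ECs.

**Value Classes, Tight Actions, Tight Faces.** Fix $\sigma$. An action $a$ is *improving* at $s$ if $\nu_\sigma(s,a)>v^\sigma_s$, and *tight* if equality holds. The *tight face* of a tight action is its set of minimizing distributions. The policy is *stable* if no action is improving.

For $r<1$, the RMDP $\mathcal M_r$ is played on the value class $\{s:v^\sigma_s=r\}$. The agent uses tight actions, the environment uses tight faces, and the agent loses on leaving the class. Its almost-sure winning region is $W_r$.

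**Steps and Runs.** There are two kinds of steps.

- A *quantitative step* switches any nonempty set of states to improving actions.
- A *qualitative step* selects one or more nonempty regions $W_r$. On each, it adopts any policy that wins almost surely in $\mathcal M_r$ from all of $W_r$.

A *run* is a sequence of steps that ends in an optimal policy. It is *ordered* if qualitative steps occur only at stable policies. We use three facts from Asadi et al. (2026).

- **(F1)** Some policy is optimal from every state. Against each policy $\sigma$, a positional environment policy attains $v^\sigma$ at every state.
- **(F2)** The action $\sigma(s)$ is tight at $s$.
- **(F3)** A policy is optimal if and only if it admits no step.

**Problem Statement.**

> Given an RMDP with a parity objective and an initial policy, how long can the shortest run be?

A lower bound on this length applies to every rule for choosing the steps, whatever its memory, randomness or computing power.

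## 3 Lower Bounds for Every Switching Rule

We first describe a class of safety instances whose steps are easy to read off. We then build two binary counters in this class.

### 3.1 Hidden Actions

The states are a set $V$ and two absorbing states, $\mathsf{good}$ and $\mathsf{bad}$. The agent must avoid $\mathsf{bad}$. The actions are $\mathsf{on}$ and $\mathsf{off}$.

An affine function $c+\sum_{s\in V}p_sv_s$ is *leaky* if $c\ge0$, $p\ge0$ and $c+\sum_sp_s<1$. It represents the distribution with mass $p_s$ on $s$, mass $c$ on $\mathsf{good}$, and the positive remainder on $\mathsf{bad}$.

We specify an action by a minimum $F_{s,a}$ of finitely many leaky functions. Then $\mathcal P(s,a)$ is the convex hull of their distributions. If we declare the action *hidden*, the hull also includes the Dirac distribution on $s$, so the environment may stay at $s$.

Say that $a$ is *better* at $s$ under $\sigma$ if $F_{s,a}(v^\sigma)>v^\sigma_s$. The following lemma is proved in Appendix B.

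**Lemma 1.** *For every policy $\sigma$ of such an instance:*

*(a) On $V$, the vector $v^\sigma$ is the unique real solution of $v_s=F_{s,\sigma(s)}(v)$, and it lies in $[0,1)^V$.*

*(b) An action is improving if and only if it is better and not hidden.*

*(c) $W_r$ consists of the states of $V$ that have value $r$ and a better hidden action. Playing that action is the only winning policy on $W_r$.*

So states of equal value with better hidden actions can only be switched together. Both counters use this to tie every useful switch to other switches that delay the run.

### 3.2 A Run without Choices

**Construction.** Let $n\ge1$ and $V=\{(j,i):0\le j\le i<n\}$. We call $j$ the *level* of $(j,i)$. All actions are hidden. Put $K=8^n$ and $\delta=1/(4nK2^n)$, and define
$$T_j(v)=(1-\delta)v_{jj}+\delta K(2^j-1)+\sum_{i>j}\min\Big\{\frac{(1-\delta)(v_{ji}-v_{jj})}{n},\ \delta K2^i\Big\},$$
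$$D_j(v)=(1-\delta)v_{00}+8^j,\qquad G_{ji}(v)=\begin{cases}D_0(v)&j=0,\\(1-\delta)v_{0i}+8^j&j\ge1.\end{cases}$$
The *links* of $(j,i)$ are the functions
$$\tfrac12\big(v_{ki}+T_k(v)\big)\quad(j<k<i)\qquad\text{and}\qquad T_k(v)\quad(i<k<n).$$
We set $F_{(j,i),\mathsf{off}}=\min\{T_j,D_j\}$, and let $F_{(j,i),\mathsf{on}}$ be the minimum of $G_{ji}$ and the links.

Dividing all constant terms by $4K/\delta$ makes every affine piece leaky. This only rescales the values, so we compute in the unscaled units.

**The Counter.** For $0\le t<2^n$, let $\sigma_t$ play $\mathsf{off}$ at $(j,i)$ exactly when $t_j=t_i=0$.

Intuitively, each level $j$ with $t_j=0$ is a timer. Its $\mathsf{off}$ states spell a deadline, which $T_j$ decodes. The earliest deadline holds all values down, and only that timer gains from being removed. The links give certain states on lower levels exactly the same value as the expiring timer. The step that removes one timer therefore sets a new timer on every lower level.

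**Lemma 2.** *Let $t<2^n-1$, and let $J$ be the set of states at which $\sigma_t$ and $\sigma_{t+1}$ differ. Under $\sigma_t$, exactly the states of $J$ have a better action, and all of them have value $Kt$.*

Together with Lemma 1, this determines the run. The proofs are in Appendix C.

**Theorem 3.** *For every $n\ge1$, one can construct in time polynomial in $n$ a linearly defined RMDP with $n(n+1)/2+2$ states, two actions and a safety objective, with the following property. For every $t<2^n-1$, the only step from $\sigma_t$ is a qualitative step to $\sigma_{t+1}$. Hence every run from $\sigma_0$, ordered or not, has at least $2^n-1$ steps.*

### 3.3 Ordered Runs

In an ordered run, quantitative steps can be made to undo unwanted progress. This allows a counter with four states per bit.

**Construction.** Let $n\ge2$. There is a *gadget* $(i,c)$ for each $0\le i<n$ and $c\in\{0,1\}$. It contains a state $x_{ic}$ and, if $i\ge1$, a state $y_{ic}$. These two states are *partners*. Thus $|V|=4n-2$. The action $\mathsf{on}$ is hidden and $\mathsf{off}$ is not. Put
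$$R=100n^2,\qquad H_i=R^{i+1},\qquad\delta=\frac1{10R^n},\qquad\eta=\frac{\delta}{5n}.$$

We measure values by their *heights* $z_s$ above a common base:
$$\beta(v)=\frac14+\frac1{2|V|}\sum_{s\in V}v_s,\qquad z_s=\frac{v_s-\beta(v)}{\eta}.$$
Let $B_i=(z_{x_{i0}}+z_{x_{i1}})/H_i$ for $i<n$, let $B_n=0$, and define
$$X=(n+1)B_0-1,\qquad Y=\min_{0\le i\le n}(i+nB_i),$$
$$\Gamma_{i0}=H_i(1-B_{i+1})-2,\qquad\Gamma_{i1}=H_iB_{i+1}-2.$$
Then $F_{s,a}=\beta+\eta\,g_{s,a}$, with $g$ given by the table.

| State $s$ | $g_{s,\mathsf{off}}$ | $g_{s,\mathsf{on}}$ |
|---|---|---|
| $x_{0c}$ | $X$ | $\Gamma_{0c}$ |
| $x_{ic}$, $i\ge1$ | $X$ | $\min\{\Gamma_{ic},\ (1-\delta)z_{y_{ic}}+n-i+\frac12\}$ |
| $y_{ic}$, $i\ge1$ | $Y$ | $\min\{\Gamma_{ic},\ (1-\delta)z_{x_{ic}}+\frac12\}$ |

**The Counter.** Every policy determines bits $b_n,\dots,b_0$ from the top down, starting with $b_n=0$. The gadget $(i,b_{i+1})$ is *live*, and the other gadget of level $i$ is *dead*. Set $b_i=1$ if all states of the live gadget are on, and $b_i=0$ otherwise. The *count* of the policy is $t=\sum_ib_i2^i$. Let $\ell$ be the least index with $b_\ell=0$.

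The quantity $B_i$ approximates $b_i$, so the sign of $X-Y$ alternates with $t$. This keeps partners out of phase, except at the level that is due to receive a carry. Say that a state *prefers* the action with the strictly larger $F_{s,a}(v^\sigma)$.

**Lemma 4.** *Under every policy:*

*(a) A state of a dead gadget prefers $\mathsf{off}$.*

*(b) A state of a live gadget prefers $\mathsf{on}$ if it has no partner or its partner is on.*

*(c) Consider a state of a live gadget at level $i$ whose partner is off. An $x$-state prefers $\mathsf{on}$ if $t$ is even or $i=\ell$. A $y$-state prefers $\mathsf{on}$ if $t$ is odd. In the remaining cases the state prefers $\mathsf{off}$.*

It follows that, from the all-$\mathsf{off}$ policy, each qualitative step of an ordered run raises the count by one. The proofs for this subsection are in Appendix D.

**Theorem 5.** *For every $n\ge2$, one can construct in time polynomial in $n$ a linearly defined RMDP with $4n$ states, two actions and a safety objective, in which every ordered run from the all-$\mathsf{off}$ policy has exactly $2^n-1$ qualitative steps.*

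Only qualitative steps are counted, so the bound holds even if whole quantitative phases are free.

A turn-based stochastic game is a special RMDP. The uncertainty set of an environment vertex is the simplex over its successors, and all other uncertainty sets are singletons. We identify policies that agree on the agent's vertices.

**Corollary 6.** *Theorems 3 and 5 also hold for turn-based stochastic safety games, with $O(n^2)$ and $O(n)$ vertices respectively.*

## 4 Short Runs with Partial Qualitative Steps

We now allow any parity objective and any number of actions, and relax the qualitative step. The proofs are in Appendix E.

**Definition 7.** A *patch* for $\sigma$ is a nonempty subset $W$ of a value class of value below 1, together with tight actions $\pi(s)$ for $s\in W$, such that:

1. all distributions in the tight faces of these actions are supported in $W$;
2. $\pi$ wins almost surely from $W$ when the environment uses only these faces.

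A *patch step* switches to $\pi$ on $W$. A *run with patches* uses patch steps in place of qualitative steps.

Every patch lies in some $W_r$, and a nonempty $W_r$ with a winning policy is itself a patch.

**Controlling End-Components.** An ordered run cannot simply keep optimal actions once it has them, because a compulsory quantitative step may remove them. It can, however, control which actions occur in end-components. Let
$$E(\sigma)=\{(s,\sigma(s)):s\text{ lies in an EC of }\sigma\}.$$

**Lemma 8.** *If a quantitative step or a patch step leads from $\sigma$ to $\sigma'$, then $v^{\sigma'}\ge v^\sigma$ and $v^{\sigma'}\ne v^\sigma$. For a quantitative step, $E(\sigma')\subseteq E(\sigma)$. For a patch $(W,\pi)$,*
$$E(\sigma')\subseteq E(\sigma)\cup\{(s,\pi(s)):s\in W\}.$$

**Lemma 9.** *Let $\sigma,\pi$ be policies with $v^\pi\not\le v^\sigma$. Suppose that $\pi(s)$ is not improving under $\sigma$ at any state $s$. Then some EC $W$ of $\pi$, with the actions of $\pi$, is a patch for $\sigma$, and $\pi$ differs from $\sigma$ on $W$.*

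These lemmas also keep the quantitative phases short.

**Lemma 10.** *From every policy, some sequence of at most $N(N+1)$ quantitative steps reaches a stable policy.*

**The Recursion.** Let $H$ be a set of state-action pairs. An *$H$-policy* is a stable policy with $E(\sigma)\subseteq H$. Let $f(H)$ be the largest $\|v^\sigma\|$ among $H$-policies, or $-\infty$ if there are none. An *$H$-round* starts at an $H$-policy, applies a patch whose pairs lie in $H$, and then applies Lemma 10.

We adapt the diameter argument of Kalai and Kleitman (1992). The policies whose set $E(\sigma)$ omits a given pair play the role of a facet. Put
$$Q(0)=0,\qquad Q(m)=Q(m-1)+2Q(\lfloor m/2\rfloor)+1.$$

**Lemma 11.** *Let $L\subseteq H$. From every $H$-policy, some sequence of at most $Q(|L|)$ $H$-rounds reaches a policy $\sigma$ with $\|v^\sigma\|=f(H)$ or $H\setminus L\not\subseteq E(\sigma)$.*

**Theorem 12.** *Consider a linearly defined RMDP with $N$ states and a parity objective. From every policy there is:*

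*(a) an ordered run with patches of length at most $N^{\log_2N+O(1)}$;*

*(b) a run with patches, not necessarily ordered, of length at most $N$.*

## 5 Conclusion and Future Works

When qualitative steps switch whole almost-sure regions, no switching rule makes policy iteration polynomial, even for safety with two actions. Allowing patches removes this obstruction, in the sense that quasi-polynomial ordered runs exist.

Three questions remain. For two actions and unordered runs with whole regions, our bounds leave a gap between $2^{\Omega(\sqrt N)}$ and $2^N$. We do not know whether ordered runs with patches can always have polynomial length. Finally, it would be useful to have an efficient rule for selecting patches that approaches Theorem 12.

## A Related Work

**Bounds for Particular Rules.** The quantitative step of Asadi et al. (2026) switches every improvable state greedily. This rule is already known to be exponential on games (Friedmann 2009), on MDPs (Fearnley 2010) and on deterministic MDPs (Zhong and Ye 2026). Mei (2026) treats Dantzig's rule on deterministic games. Disser and Mosis (2023) and Qiao and Yao (2026) treat combinations of a few rules. Ashutosh et al. (2020) allow arbitrary state selection with specified action selection, and obtain bounds linear in the number of states.

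The randomized subexponential algorithm of Chatterjee and Henzinger (2006) improves strategies inside subgames. It is not a switching rule in our sense, so it is consistent with Theorem 5.

**Techniques.** Chatterjee, de Alfaro, and Henzinger (2013) show that local improvement is insufficient for safety. Hidden actions are an undiscounted relative of the return gates of Qiao and Yao (2026), which cap the advantage of an action. Keeping a profitable cycle open by offering short-term gains is an idea of Friedmann (2009) and Fearnley (2010). The geometric scales of Section 3.3 go back to Klee and Minty (1972).

Lemma 11 follows the recursion of Kalai and Kleitman (1992) in the monotone form of Kalai (1992). Theorem 12(b) extends the folklore argument of switching only toward an optimal policy.

## B Proof of Lemma 1

(a) The map $v\mapsto(F_{s,\sigma(s)}(v))_s$ is a contraction of $\mathbb R^V$ in the maximum norm, and it sends $[0,1]^V$ into $[0,1)^V$. So it has a unique fixed point $u$, and $u\in[0,1)^V$. Extend $u$ by 1 at $\mathsf{good}$ and 0 at $\mathsf{bad}$.

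Suppose the environment always plays a leaky function that attains the minimum at $u$. The play is then absorbed almost surely. The probabilities of ending in $\mathsf{good}$ solve the same nonsingular linear system as $u$. Hence $v^\sigma\le u$.

Conversely, every $p\in\mathcal P(s,\sigma(s))$ satisfies $p\cdot u\ge u_s$. Against any environment, the state $s_k$ reached after $k$ moves from $s$ therefore satisfies
$$u_s\le\mathbb E[u_{s_k}]\le\Pr[s_k\ne\mathsf{bad}].$$
Letting $k\to\infty$ gives $u\le v^\sigma$.

(b) We have $\nu_\sigma(s,a)=\min\{u_s,F_{s,a}(u)\}$ if $a$ is hidden, and $\nu_\sigma(s,a)=F_{s,a}(u)$ otherwise.

(c) Neither absorbing state lies in any $W_r$. At $s\in V$, every available distribution other than the Dirac distribution on $s$ gives positive mass to $\mathsf{bad}$. Reaching $\mathsf{bad}$ loses in $\mathcal M_r$, whether or not it belongs to the class.

An almost-surely winning action must therefore have the Dirac distribution as its entire tight face. This holds exactly for better hidden actions. Such an action is tight and keeps the play of $\mathcal M_r$ at $s$, so it wins. By (a), it differs from $\sigma(s)$, and so it is unique. ∎

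## C Proofs of Lemma 2 and Theorem 3

**The Instance Is Linearly Defined.** Expanding the sum writes $T_j$ as a minimum of affine functions, one for each $I\subseteq\{j+1,\dots,n-1\}$. The coefficient of $v_{ji}$ is $(1-\delta)/n$ for $i\in I$, and that of $v_{jj}$ is $(1-\delta)(1-|I|/n)$. The constant lies in $[0,\frac14]$.

Thus every affine piece of every action has nonnegative coefficients with sum at most $1-\delta/2$, and a constant in $[0,K]$. After rescaling, the constant is at most $\delta/4$, so the piece is leaky.

Each action is a minimum of $O(n)$ terms. The distributions of the $k$-th term span a set $q_k+\sum_i[0,1]d_{ki}$ with at most $n$ segments. The Dirac distribution is one more such set, with no segments. The convex hull of their union is
$$\Big\{\sum_k\Big(\lambda_kq_k+\sum_i\mu_{ki}d_{ki}\Big):\ \lambda\ge0,\ \sum_k\lambda_k=1,\ 0\le\mu_{ki}\le\lambda_k\Big\}.$$
This is a linear description of polynomial size.

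**Proof of Lemma 2.** Let $\ell$ be the position of the lowest zero of $t$. Put $t'=t+1$ and $x=Kt$. By the definition of the policies,
$$J=\{(\ell,i)\in V:t_i=0\}\cup\{(j,i)\in V:j<\ell,\ t'_i=0\}.$$
In particular $(0,0)\in J$. For $i>\ell$, we have $(0,i)\in J$ if and only if $t_i=0$.

Define a vector $u$ by $u_s=x$ on $J$ and $u_{ji}=G_{ji}(u)$ outside $J$. This determines level 0 first and then the other levels. Since $\delta(x+K)\le\frac14$, the states of level 0 outside $J$ have $u_{0i}-x\in[\frac34,1]$. Consequently, for all states,
$$x+\tfrac12\,8^j\le D_j(u)\le G_{ji}(u)\le x+2\cdot8^j.\tag{1}$$
From now on, all functions are evaluated at $u$.

*The timers.* Suppose that, for some $I\subseteq\{j+1,\dots,n-1\}$, we have $u_{ji}\ge u_{jj}+\frac12$ for $i\in I$ and $u_{ji}=u_{jj}$ for $i\notin I$. Since $\delta K2^i\le(1-\delta)/(2n)$,
$$T_j=(1-\delta)u_{jj}+\delta K\Big(2^j-1+\sum_{i\in I}2^i\Big).\tag{2}$$
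We use this in three cases.

- If $j=\ell$, then $u_{jj}=x$ and the bracket equals $t$. So $T_\ell=x$.
- If $j<\ell$, then $u_{jj}=x$ and the bracket equals $2^j-1+t'$. So $T_j=x+\delta K2^j\in(x,x+\frac14]$.
- If $j>\ell$ and $t_j=0$, then $u_{ji}=D_j$ when $t_i=0$, and $u_{ji}\ge D_j+\frac12$ when $t_i=1$. The bracket is $t$ with all bits below $j$ set to one, so it is at least $t+1$. As $K(t+1)\ge D_j$, we get $T_j\ge D_j$.

For every $j>\ell$, the expansion of $T_j$ also gives
$$T_j\ge(1-\delta)\min_iu_{ji}\ge(1-\delta)D_j\ge x+8^j-\tfrac12.$$

*The links.* These estimates show that every link is at least $x$. A link of $(j,i)$ with index $k$ is at least
$$x+\tfrac14\,8^k\ \ge\ x+2\cdot8^j\ \ge\ G_{ji}\tag{3}$$
if $k>\ell$. By (1), the same holds if $k<i$ and $(k,i)\notin J$.

*The actions.* We compare the two actions at each state $(j,i)$.

1. Let $j>\ell$. By (3), $F_{\mathsf{on}}=G_{ji}=u_{ji}$. Also $F_{\mathsf{off}}\le D_j\le u_{ji}$. If the state is off, then $t_j=t_i=0$, and both inequalities are equalities.

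2. Let $j=\ell$. Then $F_{\mathsf{off}}=x$, and $F_{\mathsf{on}}=G_{ji}>x$ by (3). A state in $J$ is off and has $u_{ji}=x$. A state outside $J$ is on and has $u_{ji}=G_{ji}$.

3. Let $j<\ell$ and $t'_i=1$. The state is on and outside $J$, and $i\ge\ell$. Links with $k>i$ have $k>\ell$. For $j<k<i$ we have $(k,i)\notin J$; when $k=\ell$, this uses $t_i=t'_i$ for $i>\ell$. So (3) gives $F_{\mathsf{on}}=G_{ji}=u_{ji}$, while $F_{\mathsf{off}}\le x+\frac14<u_{ji}$.

4. Let $j<\ell$ and $t'_i=0$. The state is on and in $J$, and $i\ne\ell$. Its link with index $\ell$ equals $x$. Indeed, this link is $T_\ell$ if $i<\ell$, and it is $\frac12(u_{\ell i}+T_\ell)$ with $(\ell,i)\in J$ if $i>\ell$. So $F_{\mathsf{on}}=x=u_{ji}$, while $F_{\mathsf{off}}=T_j>x$.

In every case the current action evaluates to $u_{ji}$. Hence $u=v^{\sigma_t}$ by Lemma 1(a). The other action is better exactly on $J$. ∎

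**Proof of Theorem 3.** All actions are hidden, so there are no quantitative steps. Let $t<2^n-1$. By Lemmas 1(c) and 2, the only nonempty region at $\sigma_t$ is $J$, and its only winning policy changes the action at every state of $J$. The result is $\sigma_{t+1}$. By (F3), $\sigma_t$ is not optimal, so every run must take this step. ∎

## D Proofs of Section 3.3

**The Pieces Are Leaky.** Let $c+\sum_s\gamma_sz_s$ be an affine piece of some $g_{s,a}$, and let $\gamma=\sum_s\gamma_s$. The corresponding piece of $F_{s,a}$ is
$$(1-\gamma)\beta(v)+\sum_s\gamma_sv_s+\eta c.$$
Its masses on $\mathsf{good}$ and $\mathsf{bad}$ are $(1-\gamma)/4+\eta c$ and $(1-\gamma)/4-\eta c$. Its mass on $s$ is $(1-\gamma)/(2|V|)+\gamma_s$.

A piece of $X$, $Y$ or $\Gamma$ has at most two nonzero $\gamma_s$, each of absolute value at most $1/(50n)$. It also has $\eta|c|\le1/(50n)$. A partner term has the single coefficient $1-\delta$ and $\eta|c|\le\delta/5$. Since $2|V|<8n$, all masses are positive in both cases.

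Each uncertainty set is the convex hull of at most $n+1$ points of polynomial bit-size, so it is linearly defined.

**Proof of Lemma 4.** The map $v\mapsto z$ is an affine bijection, with inverse
$$v_s=\tfrac12+\eta\Big(z_s+\frac1{|V|}\sum_{s'}z_{s'}\Big).$$
By Lemma 1(a), the heights under $\sigma$ are therefore the unique solution of $z_s=g_{s,\sigma(s)}(z)$.

*Ideal heights.* Put $\bar X=(n+1)b_0-1$ and $\bar Y=\ell$. Put $\bar\Gamma=H_i-2$ for a live gadget of level $i$, and $\bar\Gamma=-2$ for a dead gadget. These are the values of $X,Y,\Gamma$ when each $B_i$ equals $b_i$.

Write $s'$ for the partner of $s$, and $o_s\ge\frac12$ for the constant in its partner term. Define
$$\bar z_s=\begin{cases}\bar X\text{ or }\bar Y&\text{if $s$ is off, according to its type},\\ \bar\Gamma&\text{if $s$ is on and its gadget is dead or entirely on},\\ \bar z_{s'}+o_s&\text{otherwise.}\end{cases}$$
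In the last case $s'$ is off and the level is at least $\ell$. So $\bar z_s\in[-2,n+\frac12]$ unless $s$ lies in a live gadget that is entirely on.

Let $\bar g_{s,\mathsf{off}}$ be $\bar X$ or $\bar Y$. Let $\bar g_{s,\mathsf{on}}=\min\{\bar\Gamma,\bar z_{s'}+o_s\}$, omitting the second term at level 0. Then $\bar z_s=\bar g_{s,\sigma(s)}$ for all $s$.

*Errors.* Consider the box in which $|z_s-\bar z_s|$ is at most $0.1$ for off states and at most $0.2$ for on states. Throughout the box,
$$|B_i-b_i|\le4n/H_i\qquad\text{and}\qquad\delta|z_s|\le0.1.$$
Hence $X$, $Y$ and every $\Gamma$ are within $4n(n+1)/R<0.1$ of their ideal values. A partner term is within $0.2$ of its ideal value if the partner is off, and within $0.3$ if it is on.

If both partners are on, the ideal partner term is at least $\bar\Gamma+\frac12$, so the minimum is attained by $\Gamma$. It follows that $z\mapsto(g_{s,\sigma(s)}(z))_s$ maps the box into itself. By Brouwer's theorem, the box contains the true heights.

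At the true heights, $g_{s,\mathsf{on}}-g_{s,\mathsf{off}}$ is therefore within $0.4$ of $\Delta_s=\bar g_{s,\mathsf{on}}-\bar g_{s,\mathsf{off}}$.

*Preferences.* In case (a), $\Delta_s\le-1$.

In case (b), $\Delta_s\ge1$. Indeed, either $\bar g_{s,\mathsf{on}}=H_i-2$, or $s$ is off and $\Delta_s=o_s+o_{s'}$.

In case (c) we have $\ell\le i<n$, and $\Delta_s$ is as follows.

| | $t$ even | $t$ odd |
|---|---|---|
| $x$-state | $n-i+\frac32$ | $\ell-i+\frac12$ |
| $y$-state | $-\frac12$ | $n-\ell+\frac12$ |

In every case $\Delta_s$ has the claimed sign and absolute value at least $\frac12$. ∎

**Proof of Theorem 5.** Identify a policy with its set of on states, and let $\ell(t)$ be the position of the lowest zero of $t$. For $0\le t<2^n$, let $\sigma_t$ contain all states of the gadgets $(i,t_{i+1})$ with $t_i=1$. If $t$ is odd and $t<2^n-1$, let it also contain the $x$-state of the gadget $(\ell(t),t_{\ell(t)+1})$.

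The count of $\sigma_t$ is $t$, and $\sigma_0=\emptyset$. By Lemma 4, every on state of $\sigma_t$ prefers $\mathsf{on}$. Since $\mathsf{on}$ is hidden, $\sigma_t$ is stable.

Fix $t<2^n-1$. By Lemma 4, the off states that prefer $\mathsf{on}$ lie in the live gadgets with $t_i=0$. They are the $x$-states of these gadgets if $t$ is even, and the $y$-states if $t$ is odd. They all have the same height, $X$ or $Y$, and so the same value. By Lemma 1 there is exactly one step from $\sigma_t$, and it turns all of them on. Call the result $\sigma'$. Then $\sigma_{t+1}\subseteq\sigma'$.

We claim that every $\rho$ with $\sigma_{t+1}\subseteq\rho\subseteq\sigma'$ has count $t+1$, and that its on states that prefer $\mathsf{off}$ are exactly those of $\rho\setminus\sigma_{t+1}$.

*Even $t$.* The live state of level 0 is now on, and no other bit changes. So the count is $t+1$, which is odd. The states of $\sigma_{t+1}$ prefer $\mathsf{on}$ by Lemma 4(b,c). Every other state of $\rho$ is an $x$-state above level $\ell(t+1)$ whose partner is off. It prefers $\mathsf{off}$ by Lemma 4(c).

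*Odd $t$.* Let $\ell=\ell(t)\ge1$. The bits above $\ell$ do not change, and $b_\ell$ becomes 1. Below level $\ell$, the states of $\rho$ lie in the gadgets $(\ell-1,0)$ and $(i,1)$ for $i<\ell-1$. By downward induction, these gadgets are dead and all lower bits are 0.

So the count is $t+1$, which is even. The states of $\sigma_{t+1}$ prefer $\mathsf{on}$ by Lemma 4(b). Every other state of $\rho$ lies in a dead gadget or is a $y$-state whose partner is off. It prefers $\mathsf{off}$ by Lemma 4(a,c). This proves the claim.

By the claim, quantitative steps from $\sigma'$ can only remove states outside $\sigma_{t+1}$, and such a step is available until all of them are removed. Every ordered run therefore reaches $\sigma_{t+1}$ before its next qualitative step.

At $\sigma_{2^n-1}$ every state prefers its current action, so this policy is optimal by (F3). ∎

**Proof of Corollary 6.** We compute each $F_{s,a}$ by an acyclic circuit. Minima become environment vertices, while averages and leaky functions become chance vertices.

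The instance of Theorem 5 has $O(n)$ distinct leaky functions and minima. In the instance of Theorem 3, $T_j$ is the average of $n$ terms. With $c=\delta K(2^j-1)$, these are $j+1$ copies of $(1-\delta)v_{jj}+c$ and, for each $i>j$, the term
$$\min\{(1-\delta)v_{ji}+c,\ (1-\delta)v_{jj}+c+n\delta K2^i\}.$$
These affine functions are leaky after rescaling. The links can be shared among states, so $O(n^2)$ vertices suffice.

An action that is not hidden leads to the output of its circuit. A hidden action at $s$ leads to a new environment vertex, a *guard*, whose successors are $s$ and that output. All new vertices have color 0.

The proof of Lemma 1(a,b) applies after extending $u$ to the new vertices by the minima and averages that they compute. From a circuit vertex, every resolution of the minima reaches $\mathsf{bad}$ with positive probability before returning to $V$. So no circuit vertex lies in any $W_r$.

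A guard lies in $W_r$ exactly when its state $s$ has value $r$ and returning to $s$ is its only tight move. The latter means that its action is better. Thus Lemma 1(c) holds on $V$, and every nonempty $W_r$ meets $V$. The available steps are unchanged. ∎

## E Proofs of Section 4

**Proof of Lemma 8.** Let $u=v^\sigma$. Every action of $\sigma'$ is tight or improving. So $p\cdot u\ge u_s$ for all $s$ and all $p\in\mathcal P(s,\sigma'(s))$.

Let $U$ be an EC of $\sigma'$. At a state that maximizes $u$ on $U$, every distribution supported in $U$ is supported on maximizers. By strong connectivity, $u$ is constant on $U$. So all distributions that stay in $U$ satisfy $p\cdot u=u_s$.

For a quantitative step, this shows that $U$ contains no switched state. Hence $U$ is an EC of $\sigma$.

For a patch step, it shows that these distributions lie in tight faces. By condition 1 of Definition 7 and strong connectivity, either $U\cap W=\emptyset$ or $U\subseteq W$. In the first case $U$ is an EC of $\sigma$. In the second, $U$ is even by condition 2.

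This proves the inclusions for $E(\sigma')$. It also shows that $u$ vanishes on every odd EC of $\sigma'$.

Let $\tau$ be an optimal positional response to $\sigma'$. In the induced Markov chain, $u$ is a submartingale with values in $[0,1]$. Recurrent classes are ECs, so $u$ vanishes on the odd ones. Therefore $u_s$ is at most the probability of reaching an even recurrent class, which is $v^{\sigma'}_s$.

Suppose that $v^{\sigma'}=u$. Then $\tau(s)\cdot u=u_s$ at every state. This is impossible at a state switched to an improving action. For a patch, it means that $\tau$ uses tight faces on $W$. Then $v^{\sigma'}=1$ on $W$, although $u<1$ there. Hence $v^{\sigma'}\ne u$. ∎

**Proof of Lemma 9.** Let $d=\max_s(v^\pi_s-v^\sigma_s)>0$, and let $D$ be the set of maximizers. Take $s\in D$ and any $p\in\mathcal P(s,\pi(s))$ that minimizes $p\cdot v^\sigma$. By (F2) for $\pi$ and the hypothesis,
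$$v^\sigma_s+d=v^\pi_s\le p\cdot v^\pi\le p\cdot v^\sigma+d\le v^\sigma_s+d.$$
Equality holds throughout. So $\pi(s)$ is tight, and its tight face is supported in $D$.

The supports of these faces define a graph on $D$. Let $W$ be a bottom strongly connected component. It is an EC of $\pi$ and satisfies condition 1. The maximum argument from Lemma 8 shows that $v^\sigma$ is constant on $W$, with value at most $1-d$.

Restrict the environment to the tight faces on $W$. By (F1), it has an optimal positional response to $\pi$ in this restricted instance. Each recurrent class of that response is an EC of $\pi$ on which $v^\pi\ge d>0$, so it is even. This gives condition 2.

The patch step changes the value by Lemma 8. Hence $\pi$ and $\sigma$ differ on $W$. ∎

We record a consequence of Lemma 9:
$$\text{if }E(\pi)\subseteq E(\sigma)\text{ and no action of }\pi\text{ is improving under }\sigma,\text{ then }v^\pi\le v^\sigma.\tag{4}$$

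**Proof of Lemma 10.** Given $\sigma$, let $\pi$ maximize $\|v^\pi\|$ among all policies with $E(\pi)=E(\sigma)$. As long as some action of $\pi$ is improving, switch to it. This stops within $N$ steps, at a policy $\sigma'$ with $E(\sigma')\subseteq E(\sigma)$.

If $E(\sigma')=E(\sigma)$, then (4) shows that $\sigma'$ is also a maximizer. By Lemma 8, any further quantitative step must then shrink $E$.

So within $N+1$ steps we reach a stable policy or shrink $E$. Since $1\le|E|\le N$, at most $N$ such stages are needed. ∎

**Proof of Lemma 11.** By Lemma 8, an $H$-round ends in an $H$-policy and strictly increases $\|v^\sigma\|$. Every $H$-policy with $\|v^\sigma\|<f(H)$ admits an $H$-round: apply Lemma 9 with an $H$-policy $\pi$ that attains $f(H)$. Also, a round for a subset of $H$ is an $H$-round.

We use induction on $m=|L|$, for all $H$ at once. Let $m=0$. Either $H\not\subseteq E(\sigma)$ already, or $E(\sigma)=H$ and (4) gives $\|v^\sigma\|=f(H)$.

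Let $m\ge1$. Let $L_1$ consist of $\lfloor m/2\rfloor$ elements $g\in L$ with the smallest values of $f(H\setminus\{g\})$. We proceed in four stages, stopping as soon as the conclusion holds.

1. Apply the induction hypothesis to $(H,L_1)$. Unless we stop, we reach a policy whose set $E$ omits some $h\in L\setminus L_1$.
2. This is an $(H\setminus\{h\})$-policy. Apply the hypothesis to $(H\setminus\{h\},L\setminus\{h\})$. Unless we stop, we reach a policy with $\|v^\sigma\|=f(H\setminus\{h\})<f(H)$.
3. Make one $H$-round. Now $\|v^\sigma\|>f(H\setminus\{g\})$ for every $g\in L_1\cup\{h\}$. From here on, every $H$-policy that we reach has all these elements in its set $E$.
4. Apply the hypothesis to $(H,L_2)$, where $L_2=L\setminus(L_1\cup\{h\})$. We attain $f(H)$, or reach a policy whose set $E$ omits an element of $H\setminus L_2$. By stage 3, that element lies in $H\setminus L$.

We have $|L_2|\le\lfloor m/2\rfloor$, and $Q$ is nondecreasing. So the number of rounds is at most $Q(m-1)+2Q(\lfloor m/2\rfloor)+1=Q(m)$. ∎

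**Proof of Theorem 12.** Let $\sigma^*$ be optimal. It is stable by (F3).

(a) Use Lemma 10 to reach a stable policy $\sigma$. Apply Lemma 11 with
$$H=L=E(\sigma)\cup E(\sigma^*).$$
Since $H\setminus L$ is empty, we attain $f(H)=\|v^{\sigma^*}\|$ within $Q(2N)$ rounds. The resulting policy is optimal. Every patch is applied at a stable policy, so the run is ordered.

Unrolling the recurrence gives $Q(m)\le m(2Q(\lfloor m/2\rfloor)+1)$. Starting from $Q(1)=1$, induction gives $Q(m)\le m^{\log_2m+2}$, because for $m\ge2$,
$$Q(m)\le m\big(2(m/2)^{\log_2m+1}+1\big)=m\big(m^{\log_2m}+1\big)\le m^{\log_2m+2}.$$
The run therefore has at most $(N^2+N+1)(Q(2N)+1)=N^{\log_2N+O(1)}$ steps.

(b) While the current policy is not optimal, switch to an improving action of $\sigma^*$ if there is one. Otherwise, apply the patch of Lemma 9 with $\pi=\sigma^*$. Each step enlarges the set of states at which the policy agrees with $\sigma^*$, so there are at most $N$ steps. ∎
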